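\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\rpm}{\mathrm{r.p.m.}}

\begin{document}
\title{A pointwise min--max principle for nonsmooth adverse control problems via Hamiltonian inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a pointwise min--max principle, of Fritz John type, for adverse control problems whose dynamics are integrably bounded and Lipschitz in the state and whose adversary has compact velocity sets. No convexity is assumed, so the result covers minimizers of the original problem as well as those of Warga's relaxed and hyperrelaxed extensions. The adversary may be subject to a closed target and to a continuous state constraint that is Lipschitz in the state, with no constraint qualification. The multiplier is a measure on the solutions of the adversary's Hamiltonian inclusion, written at the optimal control of the first player. An example shows that this inclusion cannot be replaced by the Euler--Lagrange inclusion, by Clarke's adjoint inclusion, or by the limits of mollified adjoint equations proposed by Palladino.
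\end{abstract}

\section{Introduction}

An adverse control problem involves two players and a system
\[
\dot y=f(t,y,u),\qquad \dot{\tilde y}=\tilde f(t,y,\tilde y,u,v),\qquad t\in[t_0,t_1].
\]
The first player commits to a control $u(.)$. The second player, or adversary, sees all of it and replies with $v(.)$. Writing $x=(y,\tilde y)$, the first player wants to minimize $h_0(y(t_1))$ while ensuring that
\[
h_1(y(t_1))=0,\qquad \hat h(x(t_1))\le 0\quad\text{for every reply } v(.).
\]

Warga \cite[Chapters IX, X]{W72} introduced a relaxed and a hyperrelaxed extension of this problem. For smooth data he showed that an optimal control minimizes, at almost every time, an average of maximized Hamiltonians over worst replies. He treated Lipschitz data in \cite{W91} by means of derivate containers. As reported in \cite{P}, the pointwise condition is then weaker than the smooth one. Vinter \cite{V05} proved a nonsmooth minimax principle in which the adversary picks a point of a compact metric space, and the adjoint relations are enlarged by a closure operation. Later work on that parametric model includes \cite{KOPS,APS,GK}.

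The closest work is that of Palladino \cite[Theorems 10.1, 10.2]{P}. It states a pointwise condition for Lipschitz data and for minimizers of the two extensions. The adjoint functions are not described by a differential relation. They are limits, taken at a fixed reply, of adjoint functions of mollified problems.

Our purpose is to prove the pointwise condition with an explicit adjoint relation, and for a wider class of problems. We assume that the dynamics are integrably bounded and Lipschitz in the state, and that the adversary's velocity sets are compact. Theorems \ref{thm:main} and \ref{thm:warga} go beyond \cite{P} in four respects.
\begin{enumerate}
\item The adversary's adjoint functions solve the Hamiltonian inclusion of the given data at the optimal control. No regularization of the dynamics, and no closure over neighbouring controls of the first player, enters this inclusion.
\item Local minimizers of the original problem are covered, whether or not they solve an extended problem.
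\item The adversary may choose a stopping time, and may have to respect a closed target and a continuous state constraint, Lipschitz in the state. The function $\hat h$ need only be upper semicontinuous. We assume no constraint qualification, and the adversary's problem may have a relaxation gap.
\item The first player's control sets need not be compact, and the data need only be measurable in the control.
\end{enumerate}
We do not recover the limit representation of \cite{P}, because it is false in general. Example \ref{ex:one} satisfies the hypotheses of \cite[Theorems 10.1, 10.2]{P} but not their conclusions. The same example excludes the Euler--Lagrange inclusion and Clarke's adjoint inclusion, although both are valid for a single player.

The proof rests on a mean value inequality (Lemma \ref{lem:mean}): if one control satisfies the adverse constraint and another violates it, an approximate extremal of the adversary detects the difference. This lets us replace the adverse constraint, near the minimizer, by finitely many stronger integral constraints. The one-player maximum principle then applies.

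Several ingredients have earlier sources. Stegall's principle was used for nonconvex Hamiltonian inclusions by Clarke \cite{C05}; see also \cite{PV}. Treating a parameter as a state is standard in sensitivity analysis \cite{C86}. The passage from finitely many scenarios to a measure follows \cite{V05}. Spreading variations in time is a known device for state constraints; see e.g. \cite{S}. Averages of lower-level Fritz John multipliers occur in finite-dimensional generalized semi-infinite programming \cite{JRS}.

Sections 2--5 contain the notation, the problem, the assumptions and the link with Warga's problems. Sections 6--8 develop the tools. The main theorems are proved in section 9, and section 10 gives two examples.

\section{Preliminaries and Notations}

We write $\rpm(K)$ for the Radon probability measures on a compact metric space $K$, with the weak* topology. The mass of a positive measure $\mu$ is $\|\mu\|$, the Lebesgue measure of a set $E$ is $|E|$, and $d_D$ is the distance from a set $D$. An \emph{arc} is an absolutely continuous function. The limiting normal cone and the limiting subdifferential are $N_D$ and $\partial$. For locally Lipschitz $\phi$ we put $\partial^+\phi=-\partial(-\phi)$. Clarke's gradient $\partial^C\phi$ is the convex hull of the limits of nearby gradients.

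If $c(t,x)$ is continuous, and Lipschitz in $x$ uniformly in $t$, we set
\[
\partial_x^>c(t,x)=\co\{\lim\nabla_xc(t^j,x^j):\ (t^j,x^j)\to(t,x),\ c(t^j,x^j)>0\}.
\]
This multifunction is bounded, has closed graph, and is empty where $c<0$.

Call a multifunction $G(t,x)$ \emph{regular} if it has nonempty compact values, is measurable in $t$, and, for some $k\in L^1$, is bounded by $k(t)$ and $k(t)$-Lipschitz in $x$. We use the following standard results.
\begin{itemize}
\item \emph{Filippov's theorem and the relaxation theorem} \cite[Chapter 2]{V00}. Let $G$ be regular. Every arc $x$ lies within uniform distance $e^{\|k\|_1}\int d_{G(t,x(t))}(\dot x(t))\,dt$ of a $G$-trajectory with the same initial point. Every $\co G$-trajectory is a uniform limit of $G$-trajectories with the same initial point.
\item \emph{Stegall's principle} \cite[Section 1.4]{CLSW}. Let $\Psi\not\equiv+\infty$ be lower semicontinuous and bounded below on a closed bounded subset of a Hilbert space. Then there are continuous linear functionals of arbitrarily small norm whose sum with $\Psi$ attains its minimum on that set.
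\item \emph{Normals to inverse images} \cite[Corollary 10.50]{RW}. Let $\phi$ be real valued and locally Lipschitz, $J\subset\R$ closed and $\phi(x)\in J$. If $0\notin\partial(l\phi)(x)$ for all nonzero $l\in N_J(\phi(x))$, then
\begin{equation}\label{eq:normal}
N_{\phi^{-1}(J)}(x)\subset\bigcup\{\partial(l\phi)(x):\ l\in N_J(\phi(x))\}.
\end{equation}
\end{itemize}

\section{Problem Statement}

We describe the adversary by its velocity sets $F(t,x,u)\subset\R^d$. A \emph{response} to a control $u(.)$ is a pair $(\tau,x)$, where $\tau\in[t_0,t_1]$ and $x$ is an arc, constant on $[\tau,t_1]$, such that
\[
x(t_0)=x_0,\qquad \dot x(t)\in F(t,x(t),u(t))\ \text{ a.e. on }[t_0,\tau],\qquad c(t,x(t))\le0\ \text{ on }[t_0,\tau].
\]
Replacing $F$ by $\co F$ defines \emph{relaxed responses}. We call $u(.)$ \emph{safe} if $\hat h(\tau,x(\tau))\le0$ for every response $(\tau,x)$ to it. The problem is
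\[
(AP)\ \left\{\begin{array}{l}
\text{Minimize } h_0(y(t_1))\text{ over } u\in\U\text{ such that}\\
\dot y(t)=f(t,y(t),u(t))\ \text{ a.e.},\quad y(t_0)=y_0,\quad y(t_1)\in C,\\
u\text{ is safe.}
\end{array}\right.
\]
A finite $\hat h$ expresses a state constraint that must hold against every response. Setting $\hat h=-\infty$ outside a closed set imposes a target on the adversary. In particular, $\hat h=-\infty$ for $t<t_1$ gives a terminal constraint. The vector $x$ may contain a copy of $y$.

\section{Assumptions}

Let $U$ be a complete separable metric space. Measurability on $[t_0,t_1]\times U$ refers to the product of the Lebesgue and Borel $\sigma$-fields.
\begin{itemize}
\item[$H1)$] The multifunction $U(t)\subset U$ has measurable graph. The sets $F(t,x,u)$ are nonempty and compact. For all $y\in\R^n$ and $x\in\R^d$, the maps $f(.,y,.)$ and $F(.,x,.)$ are measurable.
\item[$H2)$] There is a measurable $\kappa:[t_0,t_1]\times U\to[1,\infty)$ such that $f(t,.,u)$ and $F(t,.,u)$ are bounded by $\kappa(t,u)$ and Lipschitz with constant $\kappa(t,u)$.
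\item[$H3)$] $h_0$ is locally Lipschitz, $C$ is closed, and $\hat h:[t_0,t_1]\times\R^d\to[-\infty,\infty)$ is upper semicontinuous. The real function $c$ is continuous, and Lipschitz in $x$ with a constant $L\ge1$.
\end{itemize}
The set $\U$ consists of the measurable selections $u(.)$ of $U(.)$ for which $\kappa(t,u(t))$ is integrable. An admissible control $\bar u$ is a \emph{local minimizer} if, for some $\delta_0>0$, it is optimal among the admissible $u$ with
\begin{equation}\label{eq:local}
\int_{\{u\ne\bar u\}}\big[\kappa(t,u(t))+\kappa(t,\bar u(t))\big]\,dt\le\delta_0 .
\end{equation}
The adversary's Hamiltonian is
\[
\hh(t,x,q,u)=\max_{w\in F(t,x,u)}q\cdot w ,
\]
and $\partial^C\hh$ always denotes its Clarke gradient with respect to $(x,q)$.

\section{Original, Relaxed and Hyperrelaxed Problems}\label{sec:warga}

We now place the problems of \cite{W72,P} in this framework. Let $d=n+m$ and $\hat f=(f,\tilde f)$. The first player also chooses the initial state $\hat b=(b,\tilde b)$ in a compact convex set $\hat B$. The hypotheses of \cite{P} are:
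\begin{itemize}
\item[$H4)$] $U(.)$ and $V(.)$ are measurable multifunctions with nonempty compact values in compact metric spaces $U$ and $V$. The function $\hat f$ is measurable in $t$ and continuous in $(x,u,v)$. It is bounded, and Lipschitz in $x$, with an integrable constant independent of $(u,v)$. The real functions $h_0,h_1,\hat h$ of the final state are Lipschitz.
\end{itemize}
Data given only on an open set are covered by a cut-off, provided that the trajectories stay in a compact subset of it.

In the original problem $(OP)$ both players use ordinary controls. In the two extensions the first player uses a measurable $\sigma(t)\in\rpm(U(t))$, and $f(t,y,s)=\int f(t,y,u)s(du)$ for $s\in\rpm(U)$. In the relaxed problem $(RP)$ the adversary uses $\sigma_P(t)\in\rpm(V(t))$, and $\hat f$ is integrated against $\sigma(t)\times\sigma_P(t)$. In the hyperrelaxed problem $(HP)$ the adversary uses a measurable kernel $\pi(t,u)\in\rpm(V(t))$, and $\hat f$ is integrated against $\sigma(t)(du)\,\pi(t,u)(dv)$.

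By Filippov's selection lemma, and disintegration in the last case, the adversary's trajectories are exactly those of
\begin{align*}
F_O(t,x,u)&=\hat f(t,x,u,V(t)),\\
F_R(t,x,s)&=\co\Big\{\int\hat f(t,x,u,v)\,s(du):\ v\in V(t)\Big\},\\
F_H(t,x,s)&=\Big\{\int\hat f(t,x,.,.)\,d\varpi:\ \varpi\in\rpm(U\times V(t))\text{ has first marginal }s\Big\}.
\end{align*}
The last two sets are compact and convex, with Hamiltonians
\[
\hh_R=\max_{v\in V(t)}\int q\cdot\hat f(t,x,u,v)\,s(du),\qquad
\hh_H=\int\max_{v\in V(t)}q\cdot\hat f(t,x,u,v)\,s(du).
\]
At $s=\delta_u$ both equal the Hamiltonian of $F_O$. All three multifunctions are measurable in $t$ and continuous in the control, so $H1)$ and $H2)$ hold.

To fix the initial state, add the interval $[t_0-1,t_0]$. On it the control is $\hat b\in\hat B$, the dynamics are $\dot y=b$, $\dot x=\hat b$, and both states start at $0$. By convexity, the states $x(t_0)$ so reached are exactly the points of $\hat B$. Finally take $C=h_1^{-1}(0)$, $c\equiv-1$, and $\hat h=-\infty$ before time $t_1$. Each of $(OP)$, $(RP)$, $(HP)$ is then an instance of $(AP)$.

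\section{Adverse Extremals}\label{sec:ext}

Assume $H1)$--$H3)$ and fix a safe control $\bar u\in\U$. Consider the closed sets $D(\tau,r)=\{x:\hat h(\tau,x)\ge r\}$, and let $\mathcal N$ be the closure of
\[
\{(\tau,x,r,\xi):\ r>0,\ x\in D(\tau,r),\ \xi\in N_{D(\tau,r)}(x)\}.
\]
Thus $(\tau,x,0,\xi)\in\mathcal N$ means that $\xi$ is a limit of normals to superlevel sets of $\hat h$, at positive levels tending to zero.

\begin{defn}\label{def:ext}
An \emph{adverse extremal} at $\bar u$ is a triple $e=(\tau,x,q)$, where $(\tau,x)$ is a relaxed response to $\bar u$ and $q:[t_0,t_1]\to\R^d$, with the following property. There are $\xi\in\R^d$ with $(\tau,x(\tau),0,\xi)\in\mathcal N$, a positive measure $\mu$ on $[t_0,\tau]$, a Borel function $\gamma$ and an integrable function $a$ such that
\begin{gather}
|\xi|+\|\mu\|=1,\qquad \gamma(t)\in\partial^>_xc(t,x(t))\quad\mu\text{-a.e.},\label{eq:e1}\\
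q(t)=-\xi-\int_t^\tau a(t')\,dt'-\int_{[t,\tau]}\gamma\,d\mu\quad(t\le\tau),\qquad q(t)=0\quad(t>\tau),\label{eq:e2}\\
(-a(t),\dot x(t))\in\partial^C\hh(t,x(t),q(t),\bar u(t))\quad\text{a.e. on }[t_0,\tau].\label{eq:e3}
\end{gather}
The set $\E$ of adverse extremals, which may be empty, carries the topology of $\R\times C^0\times L^1$.
\end{defn}

We record two properties of the Hamiltonian. If $(\eta,w)\in\partial^C\hh(t,x,q,u)$, then
\begin{equation}\label{eq:basic}
|\eta|\le\kappa(t,u)|q|,\qquad w\in\co F(t,x,u),\qquad q\cdot w=\hh(t,x,q,u).
\end{equation}
Indeed, these relations hold for gradients and are preserved by limits and convex combinations. By positive homogeneity in $q$ and closedness of the graph, we also have
\begin{equation}\label{eq:hom}
(\lambda\eta,w)\in\partial^C\hh(t,x,\lambda q,u)\qquad\text{for all }\lambda\ge0 .
\end{equation}
By \eqref{eq:basic}, the inclusion \eqref{eq:e3} contains the adversary's maximum condition. Upper semicontinuity of $\hat h$ and the definition of $\mathcal N$ give
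\begin{equation}\label{eq:active}
\hat h(\tau,x(\tau))\ge0\qquad\text{for all }(\tau,x,q)\in\E .
\end{equation}
Equality holds if $F$ is convex valued, because $\bar u$ is safe.

We also need approximate extremals. Fix an integrable $k(t)\ge\kappa(t,\bar u(t))$ and put $K=\int_{t_0}^{t_1}k$. Let $\rho\in[0,1]$ and let $E\subset[t_0,t_1]$ be measurable. We call $(\tau,x,q)$ a \emph{$(\rho,E)$-extremal} if there are $\xi,\mu,\gamma,a$ satisfying \eqref{eq:e1} and \eqref{eq:e2}, and a measurable function $\alpha$, such that:
\begin{itemize}
\item[(a)] $x$ is an arc from $x_0$, constant after $\tau$, with $|\dot x|\le k$ and $c(t,x(t))\le\rho$ on $[t_0,\tau]$;
\item[(b)] $d_{\mathcal N}(\tau,x(\tau),0,\xi)\le2\rho$;
\item[(c)] $\int_{t_0}^\tau k|\alpha|\le\rho$, and $|a|\le k(|q|+|\alpha|)$ a.e. on $[t_0,\tau]$;
\item[(d)] $(-a,\dot x)\in\partial^C\hh(t,x,q-\alpha,\bar u(t))$ a.e. on $[t_0,\tau]\setminus E$.
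\end{itemize}
By \eqref{eq:basic}, the $(0,\emptyset)$-extremals are exactly the elements of $\E$. Every $(\rho,E)$-extremal satisfies $|q(t)|\le L+1+\int_t^{t_1}k|q|$. Gronwall's lemma then gives
\begin{equation}\label{eq:bounds}
\sup|q|\le R:=(L+1)e^K,\qquad \operatorname{Var}q\le L+1+KR,\qquad\operatorname{Var}x\le K .
\end{equation}

\begin{lem}\label{lem:compact}
Let $e^j$ be a $(\rho^j,E^j)$-extremal, with $\rho^j+|E^j|\to0$. Then a subsequence of $\{e^j\}$ converges to an element of $\E$. In particular, $\E$ is compact.
\end{lem}

\begin{proof}
Extend $a^j$ and $\alpha^j$ by zero after $\tau^j$. Passing to a subsequence, assume $\sum(\rho^j+|E^j|)<\infty$. Then $\alpha^j\to0$ a.e., and almost every $t$ belongs to only finitely many $E^j$. By (a), (c) and \eqref{eq:bounds}, the pairs $(a^j,\dot x^j)$ are uniformly integrable. We may therefore assume that $\tau^j\to\tau$, $\xi^j\to\xi$, $x^j\to x$ uniformly, and $(a^j,\dot x^j)\to(a,\dot x)$ weakly in $L^1$. The limit satisfies (a) and (b) with $\rho=0$.

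We may also assume that the images of $\mu^j$ under $t\mapsto(t,\gamma^j(t))$ converge weakly*. Since $\partial_x^>c$ has closed graph, the limit measure is supported in
\[
\{(t,g):\ t\le\tau,\ g\in\partial^>_xc(t,x(t))\}.
\]
Let $\mu$ be its first marginal and $\gamma(t)$ the conditional mean of $g$ given $t$. Mass is preserved and $\partial_x^>c$ has compact convex values, so \eqref{eq:e1} holds. Define $q$ by \eqref{eq:e2}. Then $q^j(t)\to q(t)$ at every $t\ne\tau$ that is not an atom of $\mu$. Hence $q^j\to q$ in $L^1$.

For a.e. $t<\tau$, upper semicontinuity of Clarke's gradient shows that the distance of $(-a^j(t),\dot x^j(t))$ from the compact convex set $\partial^C\hh(t,x(t),q(t),\bar u(t))$ tends to zero. Mazur's lemma gives \eqref{eq:e3}. By \eqref{eq:basic}, $(\tau,x)$ is a relaxed response.
\end{proof}

\section{Preliminary Results: The One-Player Case}

We state two known theorems in the form in which they will be used. The first is the Hamiltonian inclusion for convex velocity sets. See \cite{VZ} and \cite[Chapter 10]{V00}; the version with Clarke's normal cone is in \cite[Chapter 3]{C83}.

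\begin{lem}\label{lem:HI}
Let $G$ be regular and convex valued on $[t_0,\tau]$, with Hamiltonian $\mathcal H$. Let $g$ be locally Lipschitz and $\mathcal D$ closed. Let $\phi(t,X)$ be continuous, and Lipschitz in $X$ uniformly in $t$. Suppose that $X$ minimizes $g(X(\tau))$, locally in the uniform norm, among the $G$-trajectories with $(X(t_0),X(\tau))\in\mathcal D$ and $\phi(t,X(t))\le0$ for all $t$.

Then there are $\lambda\ge0$, an arc $P$ and a positive measure $\mu$, not all zero, and a Borel function $\Gamma$ with $\Gamma(t)\in\partial^>_X\phi(t,X(t))$ $\mu$-a.e., such that
\begin{gather*}
(-\dot P,\dot X)\in\partial^C\mathcal H(t,X,Q)\ \text{ a.e.},\quad\text{where } Q(t)=P(t)+\int_{[t_0,t)}\Gamma\,d\mu,\\
\Big(P(t_0),\,-P(\tau)-\int_{[t_0,\tau]}\Gamma\,d\mu\Big)\in\{0\}\times\lambda\partial g(X(\tau))+N_{\mathcal D}(X(t_0),X(\tau)).
\end{gather*}
\end{lem}

The second is Clarke's maximum principle \cite[Theorem 6.2.1]{V00}, written as a minimum principle.

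\begin{lem}\label{lem:MP}
For $\iota=0,\dots,N$, let $\varphi(t,X,\iota)$ be measurable in $t$, and bounded and Lipschitz in $X$ with an integrable constant. Let $g$ be locally Lipschitz and $\mathcal D$ closed. Suppose that $(\bar X,\bar\iota)$ minimizes $g(X(t_1))$ subject to $\dot X=\varphi(t,X,\iota(t))$, a fixed initial state and $X(t_1)\in\mathcal D$.

Then there are $l_0\ge0$ and $\zeta\in N_{\mathcal D}(\bar X(t_1))$, not both zero, and an arc $P$ such that
\[
-\dot P\in\partial^C_X(P\cdot\varphi)(t,\bar X,\bar\iota)\ \text{ a.e.},\qquad P(t_1)\in l_0\partial g(\bar X(t_1))+\zeta,
\]
and $\bar\iota(t)$ minimizes $P(t)\cdot\varphi(t,\bar X(t),.)$ for a.e. $t$.
\end{lem}

\section{Perturbed Problems}

Keep $\bar u$ and $k$ as in section \ref{sec:ext}, and let $\U_k=\{u\in\U:\kappa(t,u(t))\le k(t)\text{ a.e.}\}$. For $e=(\tau,x,q)$ set
\[
\ell(e,t,u)=\hh(t,x(t),q(t),u)-\hh(t,x(t),q(t),\bar u(t)),\qquad
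\Lambda(e,u)=\int_{t_0}^{t_1}\ell(e,t,u(t))\,dt .
\]

\begin{lem}\label{lem:mean}
Suppose that $u\in\U_k$ is not safe, and let $E=\{u\ne\bar u\}$. For every $\rho\in(0,1]$ there is a $(\rho,E)$-extremal $e$ with $\Lambda(e,u)\ge-\rho$.
\end{lem}

\begin{proof}
\textbf{Step 1: a penalized problem.} Choose a response $(\tau,x^1)$ to $u$ and $r\in(0,\rho]$ such that $x^1(\tau)\in D:=D(\tau,r)$. We have $\tau>t_0$, since otherwise $(\tau,x^1)$ would also be a response to $\bar u$. We work on $[t_0,\tau]$. For $\theta\in[0,1]$ consider the regular multifunction
\[
F_\theta(t,x)=(1-\theta)F(t,x,\bar u(t))+\theta F(t,x,u(t)).
\]
Let $\mathcal A$ be the set of pairs $(\theta,x)$ in which $x$ is an $F_\theta$-trajectory from $x_0$. Identify $x$ with $\dot x$. Convergence in $L^2(k^{-1}dt)$ implies convergence in $L^1(dt)$. Hence $\mathcal A$ is a closed bounded subset of the Hilbert space $\R\times L^2(k^{-1}dt;\R^d)$.

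Put $s(x)=\max\{0,\max_{t\le\tau}c(t,x(t))\}$ and, for $\varepsilon>0$,
\[
\Psi(\theta,x)=\frac{d_D(x(\tau))^2+s(x)^2}{2\theta^2}+\frac{\varepsilon}{1-\theta}\quad(0<\theta<1),\qquad\Psi=+\infty\quad(\theta=0,1).
\]
Since $\bar u$ is safe, the first numerator is positive at every point $(0,x)\in\mathcal A$. Thus $\Psi$ tends to $+\infty$ at such points, and it is lower semicontinuous on $\mathcal A$.

By Filippov's theorem there are $F_\theta$-trajectories converging uniformly to $x^1$ as $\theta\uparrow1$. Along them the first term of $\Psi$ tends to zero. We can therefore fix $\varepsilon>0$ so that $\inf_{\mathcal A}\Psi<\rho^2/4$. Set
\[
K_1=2+2KLe^K,\qquad\eta=\min\{\rho^2/8,\ \rho\varepsilon/(2K_1)\}.
\]
By Stegall's principle and the Cauchy--Schwarz inequality, there are $\beta\in\R$ and a measurable $\alpha$, with $|\beta|+\int k|\alpha|\le\eta$, such that
\begin{equation}\label{eq:tilt}
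\Psi(\theta',x')+\beta\theta'+\int_{t_0}^\tau\alpha\cdot\dot x'\,dt
\end{equation}
attains its minimum on $\mathcal A$, say at $(\theta,x)$. The added terms have total modulus at most $\eta$, so $\Psi(\theta,x)\le\rho^2/2$. Let $x(\tau)+w$ be a point of $D$ nearest to $x(\tau)$, and let $s=s(x)$. Then
\begin{equation}\label{eq:small}
0<\theta<1,\qquad|w|\le\rho\theta,\qquad0\le s\le\rho\theta .
\end{equation}

\textbf{Step 2: multipliers.} For fixed $\theta'\in(0,1)$, the functional \eqref{eq:tilt} is continuous under uniform convergence of arcs with $|\dot x'|\le k$. Indeed, the functions $\dot x'/k$ then converge weakly* in $L^\infty$, and $k\alpha\in L^1$. By the relaxation theorem, $(\theta,x)$ remains a minimizer when $F_{\theta'}$ is replaced by its convex hull. So, with $z(t)=\int_{t_0}^t\alpha\cdot\dot x$, the tuple $(x,z,\theta,w,s)$ solves
\[
\left\{\begin{array}{l}
\text{Minimize }\ \dfrac{|w'|^2+s'^2}{2\theta'^2}+\dfrac\varepsilon{1-\theta'}+\beta\theta'+z'(\tau)\\[2mm]
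\text{over arcs }(x',z')\text{ and }(\theta',w',s')\in(0,1)\times\R^d\times\R\text{ such that}\\
\dot x'\in\co F_{\theta'}(t,x'),\quad\dot z'=\alpha\cdot\dot x',\quad x'(t_0)=x_0,\quad z'(t_0)=0,\\
x'(\tau)+w'\in D,\quad c(t,x'(t))-s'\le0\ \text{ on }[t_0,\tau].
\end{array}\right.
\]
Regard $\theta',w',s'$ as constant states with free initial values. Only values of $\theta'$ near $\theta$ matter, and $k(1+|\alpha|)$ is integrable. Hence Lemma \ref{lem:HI} applies, with
\[
\mathcal H=(1-\theta')\,\hh(t,x',Q_x+Q_z\alpha(t),\bar u(t))+\theta'\,\hh(t,x',Q_x+Q_z\alpha(t),u(t)).
\]
This function does not depend on $z',w',s'$. The corresponding components of $P$ are therefore constant, and transversality gives $P_z=-\lambda$, $P_w=0$, $P_s=0$. The $s$-component of $\Gamma$ is $-1$. We call its $x$-component $\gamma$; the others vanish. The normals to $\{(x',w'):x'+w'\in D\}$ at $(x(\tau),w)$ are the pairs $(\xi,\xi)$ with $\xi\in N_D(x(\tau)+w)$. For one such $\xi$, transversality at $\tau$ gives
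\begin{equation}\label{eq:xi}
\xi=-\lambda w/\theta^2,\qquad\|\mu\|=\lambda s/\theta^2 ,
\end{equation}
and $Q_x$ agrees on $[t_0,\tau]$ with the function $q$ defined by \eqref{eq:e2} with $a=\dot P_x$.

If $s=0$, then $\mu=0$. If $s>0$, then $c>s'$ implies $c>0$ for $s'$ near $s$. In both cases $\gamma(t)\in\partial_x^>c(t,x(t))$ $\mu$-a.e.

The Lipschitz bound for $\mathcal H$ in $x'$ gives $|a|\le k|q-\lambda\alpha|$. For $t\notin E$ the two Hamiltonians in $\mathcal H$ coincide, and the chain rule for a linear map gives
\[
(-a,\dot x)\in\partial^C\hh(t,x,q-\lambda\alpha,\bar u(t))\quad\text{a.e. on }[t_0,\tau]\setminus E.
\]
The partial derivative of $\mathcal H$ in $\theta'$ is continuous in the state and the costate, so it equals $-\dot P_\theta$. Integrating, and using $P_\theta(t_0)=0$ and transversality at $\tau$, we find
\begin{equation}\label{eq:theta}
\int_{t_0}^\tau\big[\hh(t,x,q-\lambda\alpha,u)-\hh(t,x,q-\lambda\alpha,\bar u)\big]dt
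=\lambda\Big(\frac\varepsilon{(1-\theta)^2}+\beta-\frac{|w|^2+s^2}{\theta^3}\Big).
\end{equation}
If $\lambda=0$, then $\xi=0$ and $\mu=0$ by \eqref{eq:xi}. Gronwall's lemma gives $q=0$, and then $P_\theta=0$. All multipliers would vanish, so we may take $\lambda=1$.

\textbf{Step 3: normalization.} Let $\nu=|\xi|+\|\mu\|=(|w|+s)/\theta^2$. By \eqref{eq:small}, we have $(|w|^2+s^2)/\theta^3\le\rho\nu$. Deleting $\alpha$ changes the left side of \eqref{eq:theta} by at most $2\int k|\alpha|$. Hence
\begin{equation}\label{eq:lower}
\Lambda((\tau,x,q),u)\ge\varepsilon-2\eta-\rho\nu .
\end{equation}
Gronwall's lemma gives $\sup|q|\le e^K(L\nu+\eta)$, so the left side of \eqref{eq:lower} is at most $2Ke^K(L\nu+\eta)$. It follows that $\varepsilon\le K_1(\nu+\eta)$. By the choice of $\eta$,
\[
\nu\ge\varepsilon/(2K_1)\ge\eta/\rho>0,\qquad2\eta\le\varepsilon .
\]
Divide $q,a,\alpha,\xi,\mu$ by $\nu$, and extend $x$ as a constant after $\tau$. Now \eqref{eq:e1}, \eqref{eq:e2} and (c) hold, and (d) holds by \eqref{eq:hom}. Properties (a) and (b) follow from \eqref{eq:small}, since $r\le\rho$ and $(\tau,x(\tau)+w,r,\xi/\nu)\in\mathcal N$. Thus $e=(\tau,x,q/\nu)$ is a $(\rho,E)$-extremal, and \eqref{eq:lower} gives $\Lambda(e,u)\ge-\rho$.
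\end{proof}

The next lemma gives finitely many inequalities that guarantee safety. The functions $q$ may jump, and they converge only in $L^1$. For this reason the inequalities penalize variations that concentrate on a short time interval.

\begin{lem}\label{lem:finite}
For every $\varepsilon>0$ there are $\delta>0$, a finite (possibly empty) family $\{e_i\}\subset\E$, and nonnegative functions $k_1,\dots,k_M$, each with integral $1$, with the following property. A control $u\in\U_k$ is safe whenever it agrees with $\bar u$ outside a measurable set $A$ such that
\begin{equation}\label{eq:finite}
|A|\le\delta,\qquad\Lambda(e_i,u)+\varepsilon\int_Ak_j\,dt\le0\quad\text{for all }i,j.
\end{equation}
\end{lem}

\begin{proof}
For two approximate extremals $e,e'$ put
\[
\Delta(t)=2|q(t)-q'(t)|+2R|x(t)-x'(t)|,\qquad\mathsf d(e,e')=\int_{t_0}^{t_1}k\Delta\,dt .
\]
By \eqref{eq:bounds}, $\operatorname{Var}\Delta\le W:=4(L+1+2KR)$. By dominated convergence, the convergence in Lemma \ref{lem:compact} implies convergence for the pseudometric $\mathsf d$.

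Choose $M$ with $KW/M\le\varepsilon/4$. Divide $[t_0,t_1]$ into intervals $I_1,\dots,I_M$ with $\int_{I_j}k=K/M$, and set $k_j=(M/K)\,k\,\mathbf 1_{I_j}$. Let $u\in\U_k$, $E=\{u\ne\bar u\}$ and $m_E=\max_j\int_Ek_j$. We have
\[
|\ell(e,t,u(t))-\ell(e',t,u(t))|\le k(t)\Delta(t)\mathbf 1_E(t),\qquad
\sup_{I_j}\Delta\le\int k_j\Delta\,dt+\operatorname{Var}_{I_j}\Delta .
\]
Therefore
\begin{equation}\label{eq:spread}
|\Lambda(e,u)-\Lambda(e',u)|\le m_E\,\frac KM\sum_j\sup_{I_j}\Delta\le m_E\big(\mathsf d(e,e')+\varepsilon/4\big).
\end{equation}

Let $\{e_i\}$ be a finite $\varepsilon/4$-net of $\E$ for $\mathsf d$. By Lemma \ref{lem:compact}, there is $\delta\in(0,1]$ such that every $(\rho,E)$-extremal $e$ with $\rho\le\delta$ and $|E|\le\delta$ satisfies $\mathsf d(e,e_i)\le\varepsilon/2$ for some $i$. (If $\E$ is empty, this means that no such $e$ exists.)

Suppose that $u$ satisfies \eqref{eq:finite} and is not safe. Then $E\subset A$, and $m_E>0$ because $\bar u$ is safe. Apply Lemma \ref{lem:mean} with $\rho<\min\{\delta,\varepsilon m_E/4\}$, and take $e_i$ as above. By \eqref{eq:spread} and \eqref{eq:finite},
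\[
-\rho\le\Lambda(e,u)\le\Lambda(e_i,u)+\tfrac34\varepsilon m_E\le-\tfrac14\varepsilon m_E .
\]
This contradicts the choice of $\rho$.
\end{proof}

\section{Main Theorems}

\begin{thm}\label{thm:main}
Assume $H1)$--$H3)$. Let $\bar u$ be a local minimizer for $(AP)$, with trajectory $\bar y$, and let $\E$ be the compact set of adverse extremals at $\bar u$. Then there exist $l_0\ge0$, $\zeta\in N_C(\bar y(t_1))$, an arc $p$ and a positive Radon measure $\omega$ on $\E$ such that
\begin{itemize}
\item[$i)$] $l_0+|\zeta|+\|\omega\|=1$;
\item[$ii)$] $-\dot p(t)\in\partial^C_y(p(t)\cdot f)(t,\bar y(t),\bar u(t))$ a.e., and $p(t_1)\in l_0\partial h_0(\bar y(t_1))+\zeta$.
\end{itemize}
Moreover, if we define
\[
H(t,u)=p(t)\cdot f(t,\bar y(t),u)+\int_\E\ \max_{w\in F(t,x(t),u)}q(t)\cdot w\ \ \omega(d(\tau,x,q)),
\]
then
\begin{itemize}
\item[$iii)$] $H(t,\bar u(t))=\min_{u\in U(t)}H(t,u)$ for a.e. $t\in[t_0,t_1]$.
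\end{itemize}
\end{thm}

\begin{proof}
\textbf{Step 1: the space of multipliers.} The functions \eqref{eq:e2} are left continuous, so $q(t)=\lim_jj\int_{t-1/j}^tq$ for $t>t_0$. Thus $(e,t)\mapsto(x(t),q(t))$ is a bounded Borel map on $\E\times(t_0,t_1]$. It follows that $H$ is finite and measurable in $(t,u)$, and that Fubini's theorem applies below.

Let $\mathcal M$ be the set of quadruples $(l_0,\zeta,p,\omega)$, with $l_0\ge0$, $\zeta\in N_C(\bar y(t_1))$ and $\omega\ge0$, that satisfy $i)$ and $ii)$. We use the uniform topology for $p$ and the weak* topology for $\omega$. The values $p(t_1)$ are bounded and $|\dot p|\le\kappa(t,\bar u(t))|p|$. The relations $ii)$ pass to the limit, by closedness of the graphs and Mazur's lemma. Since $\E$ is compact, $i)$ also passes to the limit. Hence $\mathcal M$ is compact.

For $u\in\U$ define on $\mathcal M$ the function
\begin{align*}
\Phi_u&=\int_{t_0}^{t_1}\big[H(t,u(t))-H(t,\bar u(t))\big]dt\\
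&=\int_{t_0}^{t_1}p\cdot\big[f(t,\bar y,u)-f(t,\bar y,\bar u)\big]dt+\int_\E\Lambda(e,u)\,\omega(de).
\end{align*}
By dominated convergence $\Lambda(.,u)$ is continuous on $\E$. Therefore $\Phi_u$ is continuous.

\textbf{Step 2: finitely many controls.} Fix $u_1,\dots,u_N\in\U$ and $\varepsilon>0$. We show that some element of $\mathcal M$ satisfies $\Phi_{u_\iota}\ge-\varepsilon$ for $\iota=1,\dots,N$.

Put $u_0=\bar u$ and $k(t)=\max_{0\le\iota\le N}\kappa(t,u_\iota(t))$. Take $\delta$, $e_i$, $k_j$ from Lemma \ref{lem:finite}. Decrease $\delta$ so that $|A|\le\delta$ implies $2\int_Ak\le\delta_0$. To a measurable $\iota:[t_0,t_1]\to\{0,\dots,N\}$ associate the control $u(t)=u_{\iota(t)}(t)$ and the set $A=\{\iota\ne0\}$. Consider the problem
\[
\left\{\begin{array}{l}
\text{Minimize }h_0(y(t_1))\text{ over }\iota(.)\text{ such that}\\
\dot y=f(t,y,u(t)),\quad y(t_0)=y_0,\quad y(t_1)\in C,\\
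\dot z_{ij}=\ell(e_i,t,u(t))+\varepsilon k_j(t)\mathbf 1_A(t),\quad z_{ij}(t_0)=0,\quad z_{ij}(t_1)\le0,\\
\dot z_0=\mathbf 1_A(t),\quad z_0(t_0)=0,\quad z_0(t_1)\le\delta .
\end{array}\right.
\]
By Lemma \ref{lem:finite}, every feasible $\iota(.)$ yields a control that is admissible for $(AP)$. This control also satisfies \eqref{eq:local}. Since $\iota\equiv0$ is feasible, it is optimal.

Apply Lemma \ref{lem:MP}. The adjoint variables of the $z_{ij}$ are constants $\nu_{ij}\ge0$. That of $z_0$ vanishes, because its constraint is inactive. We obtain $l_0,\zeta,p$ satisfying $ii)$, and after scaling $l_0+|\zeta|+\sum\nu_{ij}=1$. For $\iota=1,\dots,N$ and a.e. $t$, the minimum condition reads
\[
p\cdot\big[f(t,\bar y,u_\iota)-f(t,\bar y,\bar u)\big]+\sum_{i,j}\nu_{ij}\big[\ell(e_i,t,u_\iota(t))+\varepsilon k_j(t)\big]\ge0 .
\]
Set $\omega=\sum_{i,j}\nu_{ij}\delta_{e_i}$ and integrate in $t$. Since $\int k_j=1$, we get $\Phi_{u_\iota}\ge-\varepsilon$.

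\textbf{Step 3: all controls.} By Step 2, the closed subsets $\{\Phi_u\ge-\varepsilon\}$ of $\mathcal M$, indexed by $u\in\U$ and $\varepsilon>0$, have the finite intersection property. So one element of $\mathcal M$ satisfies $\Phi_u\ge0$ for every $u\in\U$.

\textbf{Step 4: the pointwise condition.} Suppose that $iii)$ fails for this element. Then, for some integer $j$, the measurable set
\[
\{(t,u):\ u\in U(t),\ \kappa(t,u)\le j,\ H(t,u)<H(t,\bar u(t))\}
\]
has a projection on $[t_0,t_1]$ that is not a null set. By the projection and measurable selection theorems \cite[Theorems III.22, III.23]{CV}, the projection is measurable and the set has a measurable selection over it. Extending the selection by $\bar u$ gives $u\in\U$ with $\Phi_u<0$. This contradicts Step 3.
\end{proof}

For the problems of section \ref{sec:warga}, the endpoint relations can be written with subdifferentials.

\begin{thm}\label{thm:warga}
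Assume $H4)$. Let $(\bar\sigma,\hat b^*)$ be optimal for $(HP)$, and let $\bar y$ be the first player's trajectory. Then there exist $l_0\ge0$, $l_1\in\R$, an arc $p$ and a finite positive Borel measure $\omega$ on $C^0([t_0,t_1];\R^{2d})$ such that
\begin{itemize}
\item[$i)$] $l_0+|l_1|+\|\omega\|=1$;
\item[$ii)$] $-\dot p\in\partial_y^C(p\cdot f)(t,\bar y,\bar\sigma(t))$ a.e., and $p(t_1)\in l_0\partial h_0(\bar y(t_1))+\partial(l_1h_1)(\bar y(t_1))$;
\item[$iii)$] $\omega$-almost every $(x,q)$ is a pair of arcs satisfying
\[
(-\dot q,\dot x)\in\partial^C\hh_H(t,x,q,\bar\sigma(t))\ \text{ a.e.},\qquad x(t_0)=\hat b^*,\qquad q(t_1)\in\partial^+\hat h(x(t_1));
\]
\item[$iv)$] for $\omega$-almost every $(x,q)$, the arc $x$ is generated by a hyperrelaxed reply to $\bar\sigma$, and $\hat h(x(t_1))=0$, which is the maximum over all such replies;
\item[$v)$] $\int H(t,u)\,\bar\sigma(t)(du)=\min_{u\in U(t)}H(t,u)$ for a.e. $t$, where
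\[
H(t,u)=p(t)\cdot f(t,\bar y(t),u)+\int\max_{v\in V(t)}q(t)\cdot\hat f(t,x(t),u,v)\ \omega(d(x,q));
\]
\item[$vi)$] $\hat b^*$ minimizes $p(t_0)\cdot b+\big(\int q(t_0)\,d\omega\big)\cdot\hat b$ over $\hat b=(b,\tilde b)\in\hat B$.
\end{itemize}
If $(\bar u,\hat b^*)$ is optimal for $(OP)$, the same conclusions hold with $\bar\sigma(t)=\delta_{\bar u(t)}$.

If $(\bar\sigma,\hat b^*)$ is optimal for $(RP)$, they hold with $\hh_R$ in $iii)$, with relaxed replies in $iv)$, and with $v)$ replaced by the following: for a.e. $t$, $\bar\sigma(t)$ minimizes
\[
s\mapsto p(t)\cdot f(t,\bar y(t),s)+\int\hh_R(t,x(t),q(t),s)\,d\omega\qquad\text{over }\rpm(U(t)).
\]
\end{thm}

\begin{proof}
\textbf{Step 1.} Apply Theorem \ref{thm:main} to the instance of $(AP)$ constructed in section \ref{sec:warga}, with the constant control $\hat b^*$ on the added interval. Every adverse extremal has $\tau=t_1$ and $\mu=0$. So $q$ is an arc with $|q(t_1)|=1$. These arcs are equicontinuous, hence the topology of $\E$ is that of uniform convergence. The relaxation theorem and the continuity of $\hat h$ give $\hat h(x(t_1))\le0$ for every relaxed response. With \eqref{eq:active}, this proves $iv)$ for all elements of $\E$.

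On the added interval $p$ and $q$ are constant, and the minimum condition there is $vi)$. On $[t_0,t_1]$ the minimum condition is $v)$, in the form stated for each problem. For $(HP)$ we use here that $f$ and $\hh_H$ are linear in $s$. Only the relations at $t_1$ and the normalization remain to be converted.

\textbf{Step 2.} Two cases are immediate. If $0\in\partial(l_1h_1)(\bar y(t_1))$ with $|l_1|=1$, take this $l_1$ and let the other multipliers vanish. If $0\in\partial^+\hat h(x(t_1))$ for some $(t_1,x,q)\in\E$, take $\omega=\delta_{(x,0)}$ and let the other multipliers vanish. Then $iii)$ holds by \eqref{eq:hom} with $\lambda=0$.

Exclude these cases. By \eqref{eq:normal}, $\zeta\in\partial(l_1h_1)(\bar y(t_1))$ for some $l_1$, and $l_1\neq0$ if $\zeta\neq0$. Let $e=(t_1,x,q)\in\E$. Near $x(t_1)$ the elements of $\partial^+\hat h$ are bounded, and bounded away from zero. Apply \eqref{eq:normal} to the superlevel sets of $\hat h$ and pass to the limit. This gives $\lambda>0$ with $\lambda q(t_1)\in\partial^+\hat h(x(t_1))$.

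Let $\lambda(e)$ be the least such number. Since $\partial^+\hat h$ has closed graph, $\lambda(.)$ is positive and lower semicontinuous on the compact set $\E$. It is thus Borel and bounded away from zero. Replace $\omega$ by the image of $\lambda(e)^{-1}\omega(de)$ under $e\mapsto(x,\lambda(e)q)$. By homogeneity the integrals in $v)$ and $vi)$ do not change, and $iii)$ holds by \eqref{eq:hom}. The triple $(l_0,l_1,\omega)$ is nonzero, so scaling $(l_0,l_1,p,\omega)$ gives $i)$.
\end{proof}

\noindent\textbf{Comments:}
\begin{enumerate}
\item Suppose that $\partial_x\hat f$ exists and is continuous in $(x,u,v)$. By the formula for the gradient of a maximum \cite[Section 2.8]{C83}, the elements of $\partial^C\hh_H$ are the vectors $\int(q\,\partial_x\hat f,\hat f)\,d\varpi$, where $\varpi$ attains the maximum defining $\hh_H$. Condition $iii)$ then becomes the classical adjoint equation, together with the adversary's maximum condition, as in \cite{W72}.
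\item The measure $\omega$ is placed on trajectories together with their adjoint functions, so one trajectory may carry several of them. This makes $H$ measurable without a topology on hyperrelaxed controls and without a selection of adjoint functions.
\item The conditions are of Fritz John type, and we do not claim that $l_0>0$. As for a single player, they can degenerate, for instance when the adversary's state constraint is active at $(t_0,x_0)$.
\end{enumerate}

\section{Examples}

In both examples all states start at $0$ and stay in a fixed compact set, outside which the dynamics are cut off.

\begin{exa}[Other adjoint relations fail]\label{ex:one}
On $[0,2]$ take $x=(y,z)\in\R^3\times\R^3$ and
\[
\dot y=u,\qquad\dot z_1=v_1,\qquad\dot z_2=v_2,\qquad\dot z_3=\min\{|y_1|,|z_1|\}\,v_2-z_1^2-z_2^2 .
\]
For $t\le1$ let $U(t)=[0,1]\times[-1,1]^2$ and $V(t)=\{0\}$. For $t>1$ let $U(t)=\{0\}$ and $V(t)=[-20,20]^2$. Put
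\[
h_0=y_2,\qquad h_1=y_3,\qquad\hat h=z_3-y_1-y_2 .
\]
Hypothesis $H4)$ holds. The dynamics are affine in $(u,v)$, so $(OP)$, $(RP)$ and $(HP)$ have the same trajectories.

\emph{The control $\bar u=0$ is optimal.} Against it $\dot z_3=-z_1^2-z_2^2$. So it is admissible with cost $0$, and the only worst trajectory is $x\equiv0$. Take any admissible control and let $r=y_1(1)\in[0,1]$. If $r=0$, the reply $v=0$ forces $y_2(2)\ge0$. If $r>0$, let $(z_1,z_2)$ run anticlockwise around the boundary of $[0,r]^2$ at speed $20$, for $\lfloor5/r\rfloor\ge4/r$ laps, and then rest. Each lap takes time $r/5$, and the first term of $\dot z_3$ contributes $r^2$ per lap. Hence $z_3(2)\ge4r-2r^2\ge2r$, and admissibility forces $y_2(2)\ge r>0$.

\emph{Constant adjoint functions are impossible.} Suppose that $q\equiv\nabla\hat h$ for $\omega$-almost all worst replies. For $t<1$ we then have
\[
H(t,u)=l_0u_2+l_1u_3-\|\omega\|(u_1+u_2).
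\]
If $u=0$ minimizes this function on $U(t)$, then $\|\omega\|=l_0=l_1=0$. This contradicts nontriviality. Yet each of the following relations forces $q$ to be constant.

(1) \emph{Clarke's adjoint inclusion} $-\dot q\in\partial_x^C(q\cdot\hat f)(x,0,v(t))$, where $v(t)$ is the mean of a worst reply. Here $v(t)=0$, and $\hat f(.,0,0)$ is smooth with zero derivative at $0$.

(2) \emph{The Euler--Lagrange inclusion} $\dot q\in\co\{\eta:(\eta,q)\in N_{\operatorname{graph}F_O(t,.,0)}(x,\dot x)\}$. Let $(\eta,q')$ be a proximal normal to the graph at $(x',\hat f(x',0,v))$. Varying $x'$ with $v$ fixed gives $|\eta|\le|q'|(|v_2|+2|x'|)$. Since $v$ is part of the velocity, every limiting normal at $(0,0)$ has $\eta=0$.

(3) \emph{The limit representation of \cite{P}.} There $q=\nabla\hat h\,\lim_j\hat Z^j(\pi)$, since $\hat h$ is linear. The matrix $\hat Z^j(\pi)$ solves the adjoint equation of the radially mollified dynamics, with $\hat Z^j(\pi)(2)=I$. This equation is taken along the trajectory generated by a control $\sigma^j$ and by the fixed worst reply $\pi$ to $\bar u$. The players act on disjoint time intervals, so for every choice of $\sigma^j$ the mean of $v$ is zero and $z_1=z_2\equiv0$. Mollification changes $z_1^2+z_2^2$ only by a constant. The averaged Jacobian therefore vanishes along the trajectory, and $\hat Z^j(\pi)\equiv I$. The same holds for relaxed replies. Thus Theorems 10.1 and 10.2 of \cite{P} do not hold as stated.

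\emph{The multipliers of Theorem \ref{thm:warga}.} For $t>1$,
\[
\hh=20|q_4|+20\,\big|q_5+q_6\min\{|y_1|,|z_1|\}\big|-q_6(z_1^2+z_2^2).
\]
Consider a point with $x=0$ and $(q_4,q_5,q_6)=(0,0,1)$, and take gradients at nearby points with $0<|y_1|<|z_1|$. Their limits have $(y_1,q_4,q_5)$-components $(\pm20,\pm20,\pm20)$, with all choices of sign, and their other components vanish. Hence
\[
x\equiv0,\qquad q(t)=(-\max\{t-1,0\},\,-1,\,0,\,0,\,0,\,1)
\]
solves the Hamiltonian inclusion, and $q(2)=\nabla\hat h$. Take $l_0=\frac12$, $l_1=0$, $p\equiv(0,\frac12,0)$ and $\omega=\frac12\delta_{(x,q)}$. Then $H\equiv0$, and all the conditions hold.
\end{exa}

\begin{exa}[A relaxation gap for the adversary]
On $[0,1]$ take $x=(y,z_1,z_2)$ and
\[
\dot y=u\in[-1,1],\qquad\dot z_1=v\in\{-1,1\},\qquad\dot z_2=z_1^2 .
\]
Let $h_0=-y$, $C=\R$ and $c\equiv-1$. Set $\hat h(t,x)=1$ if $t=1$ and $z_2\le y$, and $\hat h=-\infty$ otherwise. The first player thus maximizes $y(1)$ while denying the adversary the target $\{z_2\le y\}$ at time $1$.

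The attainable values of $z_2(1)$ are positive and have infimum $0$. So a control is safe exactly when $y(1)\le0$, and $\bar u=0$ is optimal. Against a relaxed adversary, $\bar u$ would not be admissible and no minimizer would exist.

Theorem \ref{thm:main} applies. The set $\E$ has one element, given by $\tau=1$, $x\equiv0$ and $q\equiv(1,0,-1)/\sqrt2$. Therefore
\[
H(t,u)=\big(\|\omega\|/\sqrt2-l_0\big)u,
\]
and the conditions hold exactly when $\|\omega\|=\sqrt2\,l_0$ and $l_0+\|\omega\|=1$. The multiplier is carried by a relaxed response that the adversary cannot play, and $\hat h=1$ at its endpoint. So relaxed responses cannot be dropped from Definition \ref{def:ext}, and \eqref{eq:active} cannot in general be replaced by an equality.
\end{exa}

\end{document}
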